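\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rkhs}{\mathcal H}
\newcommand{\muhat}{\mu_{\hat P}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\mxz}{maximize}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{remark}{Remark}

\title{Convergence of the Sampled Kernel Moment Problem\\
using One Separating Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case risk over a ball of kernel mean embeddings can be approximated
by optimizing weights on sampled points. Zhu, Jitkrittum, Diehl and
Sch\"olkopf stated that this approximation converges from below for every
bounded lower semicontinuous cost. We give a short proof that uses one mixture
of two distributions and one separating hyperplane. It needs no approximating
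sequence of measures, weak convergence, compactness or duality theorem. It also
accounts for the ambiguity constraint, which the original argument leaves
unchecked. Two examples show that the conditions on the kernel, tacit in the
original statement, cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider an engineer who stress tests a controller. She lists finitely many
states and lets an adversary distribute probability over them, provided that
the result stays close to her data. The largest expected cost the adversary can
cause is a lower bound on the true worst case. As the list grows, does this
bound reach the worst case, or can some risk stay hidden between the listed
states?

The authors of \cite{zhu2020} studied this question with closeness measured in
a reproducing kernel Hilbert space (RKHS). Their main theorem,
\cite[Proposition~1]{zhu2020}, says that no risk stays hidden. Their proof, the
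only one we know of, approximates twice. It first approximates the worst-case
distribution by finitely supported ones, using the weak density of such
measures and the Portmanteau theorem. It then moves each atom to a nearby
sampled point and takes two successive limits. Along the way, it compares the
optimal weights with the weights so constructed, without checking that the
latter satisfy the ambiguity constraint. They need not, so a complete proof on
these lines requires a further step that restores feasibility.

\subsubsection*{Discretized moment problems}
Separation arguments are classical in the moment problem. They underlie the
duality theory of \cite{isii,shapiro}, which the authors of \cite{zhu2021}
extended to RKHS ambiguity sets for upper semicontinuous costs on compact
domains. For finitely many moment conditions, the work of \cite{xu} analyzed
discretizations of the dual problem and of the ambiguity set, and that of
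\cite{liu} bounded the discretization error through a form of Hoffman's lemma.
In cubature theory, separation shows that the mean of a random vector lies in
the convex hull of its values \cite{bayer}. The author of \cite{hayakawa} used
it to show that the mean almost surely lies in the convex hull of finitely many
independent samples. Our separation step belongs to this tradition and is
closest to \cite{zhu2021,hayakawa}. Mixing with a feasible point is likewise a
standard device of convex optimization.

The \emph{main contribution} of this paper is a proof in which no discrete
approximation of the worst-case distribution is constructed, so that none has
to be made feasible. If some risk stayed hidden, a hyperplane would produce a
lower semicontinuous function that is at most $c$ at every sampled point, yet
has mean above $c$ under a distribution on their closure. No such function
exists. Because an RKHS ball is strictly convex, characteristic kernels need no
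Slater condition. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\caption{Ingredients of the two proofs}\label{tab:compare}
\centering
\begin{tabular}{|l||c|c|}
\hline
 & \cite{zhu2020} & This paper\\ \hline
Sequences of measures & two, nested & none\\ \hline
Theorems cited & density, Portmanteau & separation\\ \hline
Ambiguity constraint & not checked & checked\\ \hline
\end{tabular}
\end{table}

\subsubsection*{Organization}
Sec.~\ref{sec:prelim} collects the background. Sec.~\ref{sec:main} states the
theorem and its consequences, and Sec.~\ref{sec:examples} tests its hypotheses
on two examples. We conclude in Sec.~\ref{sec:conclusion}. The proofs are in
Sec.~\ref{sec:proofs}.

\subsubsection*{Notation}
The domain is a set $\mathcal X\subseteq\mathbb R^n$, and closures and supports
are taken in $\mathcal X$. A distribution is a Borel probability measure on
$\mathcal X$, and $\delta_x$ is the unit mass at $x$. For a bounded Borel cost
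$l$, the risk of $P$ is $L(P):=\int l\,dP$. The norm $\|\cdot\|$ and inner
product $\langle\cdot,\cdot\rangle$ are those of the RKHS.

\section{Preliminaries on embedding and separation}\label{sec:prelim}
Let $k$ be a positive definite kernel on $\mathcal X$, with RKHS $\rkhs$ and
feature map $\phi(x)=k(x,\cdot)$, so that $f(x)=\langle f,\phi(x)\rangle$ for
$f\in\rkhs$. If $k$ is continuous, then so are $\phi$ and every $f\in\rkhs$,
because $\|\phi(x)-\phi(y)\|^2=k(x,x)-2k(x,y)+k(y,y)$.

The kernel mean embedding $\mu_P=\int\phi\,dP$ of a distribution $P$
\cite{smola} is the element of $\rkhs$, when there is one, such that every
$f\in\rkhs$ is $P$-integrable and
\begin{equation}\label{eq:embed}
\int f\,dP=\langle f,\mu_P\rangle .
\end{equation}
The map $P\mapsto\mu_P$ is affine. The kernel is \emph{characteristic} if this
map is injective, as it is for the Gaussian kernel \cite{sriperumbudur}. We do
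not assume that $k$ is bounded.

Our one tool is the textbook separation theorem
\cite[Theorem~3.4(a)]{rudin}. If $C$ and $U$ are disjoint nonempty convex
subsets of a real Hilbert space and $U$ is open, then there are a vector $w$
and a number $c$ such that
\begin{equation}\label{eq:hb}
\langle w,y\rangle\le c<\langle w,u\rangle
\qquad\text{for all } y\in C,\ u\in U.
\end{equation}

\section{Convergence of the sampled moment problem}\label{sec:main}
Fix a radius $\epsilon\ge0$ and a reference embedding $\muhat$, typically that
of the empirical distribution $\hat P=\frac1M\sum_{j=1}^M\delta_{x_j}$. The
moment problem of \cite{zhu2020}, posed over distributions that have an
embedding, is
\begin{equation}\label{eq:mp}
\mxz_P\ L(P)\quad\text{subject to}\quad\|\mu_P-\muhat\|\le\epsilon .
\end{equation}
Its restriction to the expansion points $z_1,\dots,z_N$ is
\begin{equation}\label{eq:sampled}
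\begin{aligned}
&\mxz_\alpha&&\sum_{i=1}^N\alpha_i\,l(z_i)\\
&\text{subject to}&&\Big\|\sum_{i=1}^N\alpha_i\phi(z_i)-\muhat\Big\|\le\epsilon,\\
&&&\sum_{i=1}^N\alpha_i=1,\quad\alpha_i\ge0 .
\end{aligned}
\end{equation}
Squaring the norm gives the Gram matrix form \cite[(4)]{zhu2020}. In both
problems, \emph{strictly feasible} means feasible with the norm strictly below
$\epsilon$. When \eqref{eq:sampled} is feasible it has a solution $\alpha^*$,
and we write $v_N:=\sum_{i=1}^N\alpha_i^*l(z_i)$. Otherwise $v_N:=-\infty$.

\begin{prop}\label{prop:main}
Let $k$ be continuous, and let $l$ be bounded and lower semicontinuous. Let
$P^*$ solve \eqref{eq:mp}, and draw $z_1,z_2,\dots$ independently from a
distribution $Q_z$ with $\supp(Q_z)\supseteq\supp(P^*)$. Then $v_N\le L(P^*)$
for every $N$. Almost surely,
\[
v_N\ \uparrow\ \int l\,dP^*\qquad(N\to\infty)
\]
whenever either of the following holds:
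\begin{itemize}
\item[(a)] $k$ is characteristic and \eqref{eq:sampled} has a solution for
some $N$;
\item[(b)] \eqref{eq:sampled} is strictly feasible for some $N$.
\end{itemize}
\end{prop}
The proof is in Sec.~\ref{sec:proof-main}.

Case (a) is \cite[Proposition~1]{zhu2020} with its setting written out. That
paper derives \eqref{eq:sampled} for characteristic kernels (its Lemma~1), uses
only continuous kernels, and takes the solution $\alpha^*$ as given. Its
statement does not list conditions on $k$; read as a claim about arbitrary
kernels, it is false (Sec.~\ref{sec:examples}). The existence of $\alpha^*$ is
also a real hypothesis. With the Gaussian kernel, $\hat P=\delta_0$,
$\epsilon=0$ and $Q_z=\mathcal N(0,1)$, problem \eqref{eq:sampled} is almost
surely infeasible for all $N$.

Case (b) admits kernels that are not characteristic. It holds whenever
$\epsilon>0$ and the data $x_1,\dots,x_M$ are among the expansion points, since
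the empirical distribution is then strictly feasible.

\begin{remark}
The proof uses the optimality of $P^*$ only for the upper bound, and the
sampling only to ensure that the closure $\overline Z$ of
$Z=\{z_1,z_2,\dots\}$ has full $P^*$-mass. For any sequence satisfying (a) or
(b), random or not, it therefore gives
\begin{equation}\label{eq:general}
\lim_{N\to\infty}v_N\ge L(P')
\end{equation}
for every $P'$ that is feasible in \eqref{eq:mp} and has $P'(\overline Z)=1$.
\end{remark}

\subsection*{Application: worst-case violation probability}
If the safe set $F\subseteq\mathcal X$ is closed, then $l=\ind\{x\notin F\}$ is
lower semicontinuous. Let $\epsilon>0$, list the data first, and continue with
any dense sequence in $\mathcal X$, such as a refining grid. By
\eqref{eq:general}, $v_N$ increases to the supremum of
$P(\mathcal X\setminus F)$ over the ambiguity set, whether or not this supremum
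is attained.

\subsection*{Ambiguity sets with exactly known moments}
The authors of \cite{zhu2020} also consider $k(x,y)=(x^\top y+1)^p$ with
$\epsilon=0$, which fixes all moments up to order $p$. Neither (a) nor (b) need
hold there, and convergence can fail. The usual interior condition of the
moment problem restores it.

\begin{cor}\label{cor:moments}
Proposition~\ref{prop:main} also holds under the alternative
\begin{itemize}
\item[(c)] $\epsilon=0$, $\dim\rkhs<\infty$, and $\muhat$ lies in the relative
interior of $\conv\phi(Z)$.
\end{itemize}
\end{cor}

\section{Examples}\label{sec:examples}
In both examples $Q_z$ has full support, $l$ is the indicator of an open set,
and the worst-case risk equals $1$ and is attained. Almost surely every data
point is sampled, so \eqref{eq:sampled} has a solution for all large $N$.
Nevertheless $v_N\not\to1$. The argument in \cite{zhu2020} uses no property of
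the kernel, so the examples also show that its feasibility gap is a real one.

\subsection{A characteristic kernel that is not continuous}
On $\mathbb R$, let $A=\{0,1\}$ and
\[
k(x,y)=e^{-(x-y)^2/2}+8\,\ind\{x\in A\}\,\ind\{y\in A\}.
\]
The squared distance between the embeddings of $P$ and $P'$ is the one for the
Gaussian kernel plus $8\,(P(A)-P'(A))^2$. Hence $k$ is characteristic. Take
$\hat P=\delta_0$, $\epsilon=\sqrt2$, $l=\ind\{x\ne0\}$ and
$Q_z=\frac12\delta_0+\frac12\mathcal N(0,1)$.

The distribution $P^*=\delta_1$ has risk $1$. It is feasible because its
squared distance from $\hat P$ is $2-2e^{-1/2}$. Almost surely the point $1$ is
never sampled. A distribution on the sampled points with risk $m$ then gives
mass $1-m$ to $A$, so feasibility forces $8m^2\le2$. Thus $v_N\le\frac12$ for
all $N$, although both (a) and (b) hold.

\subsection{A continuous kernel that is not characteristic}
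On $\mathbb R^2$, take $k(x,y)=(x^\top y+1)^2$ and $\epsilon=0$. Let $\hat P$
be uniform on $A=\{(-1,0),(1,0)\}$, and put $l=\ind\{x\notin A\}$ and
$Q_z=\frac12\hat P+\frac12\mathcal N(0,I)$.

The distribution $P^*=\mathcal N(0,1)\otimes\delta_0$ has risk $1$. It is
feasible because it shares the moments of $\hat P$ up to order two. Under any
feasible distribution the second coordinate has second moment zero, so all the
mass lies on the horizontal axis. Almost surely the only sampled points on that
axis are those of $A$. Thus $v_N=0$ for all large $N$.

\section{Conclusion}\label{sec:conclusion}
We derived the convergence of the sampled kernel moment problem from two
elementary facts, joined by a separating hyperplane. An open chord of a Hilbert
ball lies in the interior of the ball, and an upper bound on a lower
semicontinuous function passes from a set to its closure. Like the original
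argument, ours gives no rate. Rates under additional regularity of the cost, in
the spirit of \cite{liu}, are a natural next question.

\begin{thebibliography}{11}
\bibitem{zhu2020}
J.-J. Zhu, W.~Jitkrittum, M.~Diehl, and B.~Sch\"olkopf, ``Worst-case risk
quantification under distributional ambiguity using kernel mean embedding in
moment problem,'' arXiv:2004.00166, 2020.

\bibitem{isii}
K.~Isii, ``On sharpness of Tchebycheff-type inequalities,'' \emph{Ann. Inst.
Statist. Math.}, vol.~14, pp. 185--197, 1962.

\bibitem{shapiro}
A.~Shapiro, ``On duality theory of conic linear problems,'' in
\emph{Semi-Infinite Programming}. Springer, 2001, pp. 135--165.

\bibitem{zhu2021}
J.-J. Zhu, W.~Jitkrittum, M.~Diehl, and B.~Sch\"olkopf, ``Kernel
distributionally robust optimization,'' in \emph{Proc. AISTATS}, PMLR vol.~130,
2021. arXiv:2006.06981.

\bibitem{xu}
H.~Xu, Y.~Liu, and H.~Sun, ``Distributionally robust optimization with matrix
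moment constraints: Lagrange duality and cutting plane methods,'' \emph{Math.
Program.}, vol.~169, pp. 489--529, 2018.

\bibitem{liu}
Y.~Liu, A.~Pichler, and H.~Xu, ``Discrete approximation and quantification in
distributionally robust optimization,'' \emph{Math. Oper. Res.}, vol.~44,
pp. 19--37, 2019.

\bibitem{bayer}
C.~Bayer and J.~Teichmann, ``The proof of Tchakaloff's theorem,'' \emph{Proc.
Amer. Math. Soc.}, vol.~134, pp. 3035--3040, 2006.

\bibitem{hayakawa}
S.~Hayakawa, ``Monte Carlo cubature construction,'' arXiv:2001.00843, 2020.

\bibitem{smola}
A.~Smola, A.~Gretton, L.~Song, and B.~Sch\"olkopf, ``A Hilbert space embedding
for distributions,'' in \emph{Algorithmic Learning Theory}, LNAI vol.~4754,
2007, pp. 13--31.

\bibitem{sriperumbudur}
B.~K. Sriperumbudur, K.~Fukumizu, and G.~R.~G. Lanckriet, ``Universality,
characteristic kernels and RKHS embedding of measures,'' \emph{J. Mach. Learn.
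Res.}, vol.~12, pp. 2389--2410, 2011.

\bibitem{rudin}
W.~Rudin, \emph{Functional Analysis}, 2nd~ed. McGraw-Hill, 1991.
\end{thebibliography}

\section{Proofs}\label{sec:proofs}
Throughout, $\mathcal D$ is the convex set of finitely supported distributions
on $Z=\{z_1,z_2,\dots\}$.

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:proof-main}
\begin{proof}
Almost surely $Z$ meets every ball with rational center and radius that has
positive $Q_z$-mass. Then $\overline Z\supseteq\supp(Q_z)\supseteq\supp(P^*)$,
so $P^*(\overline Z)=1$. Problem \eqref{eq:sampled} is \eqref{eq:mp} restricted
to distributions on $\{z_1,\dots,z_N\}$. Hence $v_N$ increases to
\[
v:=\sup\{L(S): S\in\mathcal D\text{ feasible}\}\le L(P^*).
\]
Suppose that $v<L(P^*)$.

\emph{Mix.} Take a feasible $R\in\mathcal D$, strictly feasible in case (b).
Fix $t\in(0,1)$ so small that $P:=(1-t)P^*+tR$ has $L(P)>v$. Then
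$P(\overline Z)=1$, and
\begin{multline*}
\|\mu_P-\muhat\|^2=(1-t)\|\mu_{P^*}-\muhat\|^2+t\|\mu_R-\muhat\|^2\\
-t(1-t)\|\mu_{P^*}-\mu_R\|^2<\epsilon^2 .
\end{multline*}
In case (b) the second term makes the inequality strict. In case (a) the third
does, since $L(R)\le v<L(P^*)$ gives $R\ne P^*$ and so $\mu_R\ne\mu_{P^*}$.

\emph{Separate.} The point $(\mu_P,L(P))$ thus lies in the open convex set
\[
U:=\{(\mu,s)\in\rkhs\times\mathbb R:\ \|\mu-\muhat\|<\epsilon,\ s>v\}.
\]
By the definition of $v$, this set misses the convex set
$\{(\mu_S,L(S)):S\in\mathcal D\}$. By \eqref{eq:hb}, there are $f\in\rkhs$ and
$a,c\in\mathbb R$ such that
\[
\langle f,\mu_S\rangle+aL(S)\le c<\langle f,\mu\rangle+as
\]
for all $S\in\mathcal D$ and $(\mu,s)\in U$. Since $s$ can be arbitrarily
large, $a\ge0$. Therefore $g:=f+al$ is lower semicontinuous.

The left inequality with $S=\delta_{z_i}$ says that the closed set
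$\{g\le c\}$ contains $Z$, and hence $\overline Z$. So $\int g\,dP\le c$. The
right inequality with $(\mu,s)=(\mu_P,L(P))$ says, by \eqref{eq:embed}, that
$\int g\,dP>c$. This contradiction gives $v=L(P^*)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:moments}}
\begin{proof}
As above, $P^*(\overline Z)=1$ almost surely, and $v_N$ increases to some
$v\le L(P^*)$. By (c), there is $\rho>0$ such that
$\conv\phi(Z)=\{\mu_S:S\in\mathcal D\}$ contains every point of its affine hull
at distance at most $\rho$ from $\muhat$.

Let $\eta>0$. The problem with radius $\eta$ satisfies (b), and $P^*$ is
feasible for it. By \eqref{eq:general}, some $R\in\mathcal D$ has
$\|\mu_R-\muhat\|\le\eta$ and $L(R)\ge L(P^*)-\eta$. Choose $S\in\mathcal D$
with $\mu_S=\muhat-\frac\rho\eta(\mu_R-\muhat)$. The mixture
$(\rho R+\eta S)/(\rho+\eta)$ lies in $\mathcal D$ and has embedding exactly
$\muhat$. Hence
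\[
v\ge\frac{\rho\,(L(P^*)-\eta)-\eta\sup|l|}{\rho+\eta}.
\]
Letting $\eta\to0$ gives $v\ge L(P^*)$.
\end{proof}

\end{document}
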